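\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\step}[1]{\medskip\par\noindent\textit{#1}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\CalG}{\mathcal{G}}
\newcommand{\CalH}{\mathcal{H}}
\newcommand{\CalI}{\mathcal{I}}
\newcommand{\CalJ}{\mathcal{J}}
\newcommand{\CalT}{\mathcal{T}}
\newcommand{\ScrR}{\mathscr{R}}
\newcommand{\ScrA}{\mathscr{A}}

\begin{document}
\title{Distributed Instrument Simulation Has No General Multi-Letter Characterization by Computable Inner Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
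\maketitle

\begin{abstract}
Two transmitters (Txs) share a bipartite state and must reproduce the action of a separable instrument on many copies of it. They keep the post-measurement systems, while a receiver (Rx) produces the classical outcome from rate-limited messages and common randomness. We prove that, in general, the rate region of this problem is not the regularization of any computable inner bound, even when the outcome is one bit and the Rx has no side information. From a finite group presentation and a rational $\theta\in(0,1)$ we build a finite-dimensional instance in which the least rate of the second Tx is exactly $\theta$ times the probability that a random word of geometric length is trivial in the group. An unsolvable word problem then gives a single instance, with rational entries, whose region is not the closure of any recursively enumerable set of rational points. We also give an explicit instance that needs no communication, although the known IID and coset code bounds demand at least $\theta$ bits per copy on blocks of every length. Our states are not of full rank, and our proofs use the outputs kept by the Txs. They do not settle the case of POVMs without such outputs.
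\end{abstract}

\section{Introduction}
Winter's measurement compression theorem \cite{Win} determines how many bits must be sent, and how many random bits must be shared, to reproduce the outcome of a quantum measurement at a distance. Its answer is a single-letter region. Much subsequent work has sought the corresponding answer for networks. We show that for distributed instruments there is in general no answer of this form, even if arbitrarily many letters are allowed.

We study the scenario formulated by Bernard and Padakandla \cite{BP}. Two Txs, Alice$_1$ and Alice$_2$, hold the components of a state $\rho^{A_1A_2}$ on which a separable instrument is to be simulated. Alice$_k$ sends bits at rate $R_k$ to the Rx, Charlie, and shares random bits with him at rate $C_k$. Charlie outputs the classical outcome, and each Alice must be left with her post-measurement system. The model of \cite{BP} also gives Charlie quantum side information (QSI). Our instances use none, so our conclusions apply to the full model.

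Our main finding (Theorem~\ref{Thm:Main}) is an exact optimal rate for a family of instances indexed by group presentations. The outcome is always the modulo-two sum of two locally measured bits, and the least possible $R_2$ is a prescribed multiple of the return probability of a random walk on the group. Three consequences follow. For one fixed instance, no algorithm can list a dense set of achievable rates, so no multi-letter formula in the sense of Definition~\ref{Def:Multi} describes the region (Theorem~\ref{Thm:NoFormula}). Any algorithm that lists only achievable rates stays near the trivial bound $R_2=1$ on some instance that needs no communication (Theorem~\ref{Thm:Gap}). For the known inner bounds, Higman's group gives such an instance explicitly (Theorem~\ref{Thm:Higman}).

We turn to prior work. Wilde et al.\ \cite{WHBH} brought QSI into Winter's problem. Atif, Heidari and Pradhan \cite{AHP} introduced the two-Tx problem for POVMs and obtained an inner bound by covering and binning. Following K\"orner and Marton \cite{KM}, Atif and Pradhan \cite{AP} improved it with algebraic codes. Bernard and Padakandla \cite{BP,BP2} moved from POVMs to instruments, because tasks such as purity distillation need the post-measurement state, and derived inner bounds from IID codes and coset codes. All these bounds start from an exact decomposition of the target into local operations and then compress the local outcomes. Each can be applied to blocks of $m$ copies, and one might expect the union over $m$ to be the whole region.

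Uncomputability alone does not contradict this expectation. Xiao \cite{Xiao} recently proved that quantum capacity is uncomputable, and Wydaeghe \cite{Wyd} constructed a Gaussian relay network with an uncomputable capacity. Both build on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} or its refinements. In both problems, computable inner bounds do converge to the capacity, and what cannot be computed is the speed of convergence. Our obstruction is on the opposite side. In our instances the converse bounds on $R_2$ can be enumerated, and it is the achievable rates that cannot.

We close with the mechanism and the tools. Our instrument simply discards the entanglement in the source. Its output can also be produced in a second way, in which the Txs multiply the amplitudes of their inputs by operators on a shared entangled state. The coherences of the target force these operators to obey the relations of the group. One of the operators is a sign. Where it is $-1$, Alice$_2$ can absorb her outcome into a phase, and where it is $+1$, she must send it. Trace preservation forces the shared state to dominate the law of a random walk, which fixes the least weight of $+1$. When the group is infinite, the optimal shared state has infinite Schmidt rank, but many copies of it can be prepared approximately from the finite-dimensional source.

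Encoding a word problem in nonlocal tests is due to Slofstra \cite{Slo}. Moving operators from one party to the other is standard in that subject \cite{CLS} and is akin to the operator sliding of \cite{BP}. Coherence tests like ours underlie the unitary correlations of \cite{HP}. Infinite-dimensional tensor product strategies for a single round of a test are studied in \cite{CS,DM}. We prepare the shared state by the local limit method of Ao, Philip and Streltsov \cite{APS} (see also \cite{IKH}), and our code is a binary erasure quantizer \cite{MY}. The new steps are hiding the group inside an instrument that is always separable, and turning trace preservation into a random walk equation, so that an asymptotic converse and a protocol meet exactly.

\section{Preliminaries and Problem Statements}
\subsection{Notations}
We follow \cite{Wilde}. Logarithms are binary, and $\oplus$ is addition modulo two. A pure state and its projector are denoted by the same letter. Identity operators on other tensor factors are omitted. A contraction is an operator of norm at most one. All spaces are finite-dimensional, except for an ancilla that our encoders create and then discard. The empty word is $e$, the length of a word $u$ is $|u|$, and $[u]$ is the group element that $u$ represents.

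\subsection{Instrument Simulation: Objects and Problem Statements}
\begin{definition}[Separable instrument]
An instrument $\CalJ=\{\CalJ_y\}$ is a finite family of completely positive maps whose sum preserves the trace. It acts as $\CalJ(\rho)=\sum_y\CalJ_y(\rho)\otimes\proj y$. An instrument from $A_1A_2$ to $B_1B_2$ is separable if
\[
\CalJ_y=\sum_{w_1,w_2}p_{Y|W_1W_2}(y|w_1,w_2)\,\CalI^{(1)}_{w_1}\otimes\CalI^{(2)}_{w_2}
\]
for instruments $\CalI^{(k)}$ from $A_k$ to $B_k$ and a stochastic matrix $p_{Y|W_1W_2}$.
\end{definition}

An \emph{instance} is a pair $(\rho^{A_1A_2},\CalJ)$. It is \emph{rational} if $\rho$ and the Choi matrices of the $\CalJ_y$ have rational entries. With $\varphi^{XA_1A_2}$ a purification of $\rho$, its \emph{target} is $\CalT=(\mathrm{id}_X\otimes\CalJ)(\varphi)$.

\begin{definition}[Rate region \cite{BP}]\label{Def:Protocol}
In an $n$-letter protocol with rates $(R_1,R_2,C_1,C_2)$, Alice$_k$ and Charlie share a uniform key with at most $2^{nC_k}$ values. The two keys are independent. Depending on her key, Alice$_k$ applies an instrument from $A_k^n$ to $B_k^n$ with at most $2^{nR_k}$ outcomes, and sends the outcome $M_k$. Charlie produces $Y^n$ stochastically from the messages and keys. The error is the trace distance between the resulting state on $X^nB_1^nB_2^nY^n$ and $\CalT^{\otimes n}$. The rates are achievable if the error can be made to vanish as $n\to\infty$. The region $\ScrR$ is the closure of the set of achievable rates, and $R_2^*$ is the infimum of $R_2$ over $\ScrR$.
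\end{definition}

An \emph{$m$-letter test channel} consists of instruments on $A_1^m$ and $A_2^m$, with outcomes $W_1$ and $W_2$, and a stochastic matrix, which together map $\varphi^{\otimes m}$ exactly to $\CalT^{\otimes m}$. This includes the test channels of \cite{BP}, which must reproduce the instrument on all inputs. The next definition covers the regularization of any bound built from test channels, further finite auxiliary systems and finitely many entropic inequalities.

\begin{definition}[Multi-letter formula]\label{Def:Multi}
A multi-letter formula for a given instance is an expression
\begin{equation}\label{Eqn:Multi}
\ScrA=\mathrm{cl}\bigcup_{k\ge1}\ \bigcup_{v\in\mathscr V_k}\{R\in\mathbb R^4_{\ge0}: F_k(R,v)>0\}.
\end{equation}
Here $(\mathscr V_k)$ is a computable sequence of sets defined by finitely many polynomial equations and inequalities with real algebraic coefficients, and the $F_k$ are continuous functions that are computable uniformly in $k$. A subset of $\mathbb R^4_{\geq 0}$ is \emph{enumerable} if it is the closure of a recursively enumerable set of rational points.
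\end{definition}

In applications, $k$ encodes the block length and the auxiliary dimensions, $v$ is a test channel, and $F_k$ is the least slack in the rate inequalities. No cardinality bound is assumed.

\begin{proposition}\label{Prop:Enum}
Every set of the form \eqref{Eqn:Multi} is enumerable.
\end{proposition}
\begin{proof}
The union is relatively open in $\mathbb R^4_{\ge0}$, so its rational points are dense in it. By Tarski's transfer principle, points with algebraic coordinates are dense in each $\mathscr V_k$. Hence a rational $R$ lies in the union if and only if $F_k(R,v)>0$ for some $k$ and some algebraic $v\in\mathscr V_k$. Exhaustive search finds such a witness whenever one exists.
\end{proof}

\section{Multi-Party Instrument Simulation and Random Walks on Groups}
We define the instances in Sec.~\ref{Sec:Inst}, determine their optimal rate in Sec.~\ref{Sec:Rate}, and draw the consequences in Sec.~\ref{Sec:Cons}.

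\subsection{The State and the Instrument}\label{Sec:Inst}
Fix a finite presentation of a group $G$ with $d\ge1$ generators. Let $\CalG$ consist of the $2d$ letters standing for the generators and their inverses, and put $D=2d+1$. Fix also a word $\omega$ over $\CalG$ and a rational $\theta\in(0,1)$.

Draw symbols uniformly from $\CalG\cup\{\text{stop}\}$ until ``stop'' appears. This produces the word $u$ with probability $D^{-|u|-1}$. Let $\mu$ be the law of $[u]$, and let
\begin{equation}\label{Eqn:p}
p=\mu(1)=\sum_{u:\,[u]=1}D^{-|u|-1}
\end{equation}
be the return probability. The law $\mu$ has full support. Conditioning on the first symbol gives
\begin{equation}\label{Eqn:Walk}
D\mu(\gamma)=\ind{\gamma=1}+\sum_{g\in\CalG}\mu([g]^{-1}\gamma),\qquad\gamma\in G.
\end{equation}

Adjoin two letters $f,j$ of order two, to obtain the free product $\Gamma=G*\mathbb Z_2*\mathbb Z_2$. From now on, a \emph{letter} is an element of $\CalG\cup\{f,j\}$. A \emph{relator} is a nonempty defining relator of $G$, a word $gg^{-1}$ with $g\in\CalG$, or one of $ff$ and $jj$. Two words are equal in $\Gamma$ exactly when they are connected by insertions and deletions of relators. Set
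\[
z=j\,f\,\omega^{-1}f\,\omega,
\]
so that $z=j$ in $\Gamma$ if $[\omega]=1$. Let $N$ be the largest length among $z$ and the relators.

\begin{definition}[Labels, tests and cells]
Alice$_1$ has the labels $\ell\in\{0,1,2\}$. Alice$_2$ has labels $t$ of three kinds.
\begin{itemize}
\item A \emph{product} label is a triple $(x,h,x')$, where $x$ is a word with $|x|<N$ and $h$ is a letter. Either $x'=xh$, or $xh$ is a relator and $x'=e$. We write $t_h=(e,h,h)$.
\item There is one \emph{root} label $o$.
\item There are four \emph{data} labels $(s,r)\in\{0,1\}^2$.
\end{itemize}
The table assigns to each $t$ two weights, and to some pairs $(\ell,t)$ a pair of words $(x_0,x_1)$. These pairs $(\ell,t)$ are the \emph{tests}. We use $j^0=e$.
\[
\begin{array}{l|c|ccc}
t&(q_{t,0},\,q_{t,1})&\ell=0&\ell=1&\ell=2\\\hline
(x,h,x')&(1,\,1/D)&(h,e)&(x',x)&-\\
o&(1/D,\,1/D)&(e,e)&(z,e)&-\\
(s,r)&(1,\,1)&-&(j^{s\oplus r},j^r)&(e,j)
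\end{array}
\]
For $b\in\{0,1\}$, let $a(t,b)$ be the symbol $(t,b)$, with one exception: the $D$ pairs $(o,1)$ and $(t_g,1)$, $g\in\CalG$, all receive the same symbol $a(t,b)=\star$. The test $(\ell,t)$ has the two \emph{cells}
\[
c_b=\big((\ell,x_b),\,a(t,b)\big),\qquad b=0,1.
\]
The sixteen cells of the tests with a data label are the \emph{data cells}. The distribution $P$ spreads mass $\theta$ uniformly over the data cells and mass $1-\theta$ uniformly over the other cells.
\end{definition}

Let $A_k^\circ$ have as its basis the symbols that occur as the $k$th component of a cell. For a symbol $a$ of Alice$_2$, put $q(a)=\sum_{(t,b):\,a(t,b)=a}q_{t,b}$. Thus $q(a)\le1$ and $q(\star)=1$.

\begin{definition}[The instance]\label{Def:Inst}
Let $\Phi$ be an EPR pair, $\ket{\chi_0}=(2\ket{00}+3\ket{11}+6\ket{22})/7$, and $\chi=(\chi_0\otimes\Phi)^{\otimes L}$ with $L=2D^4$. The system $A_k$ consists of $A_k^\circ$ and the $k$th half of $\chi$, and
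\[
\rho=\sum_cP(c)\proj c_{A_1^\circ A_2^\circ}\otimes\chi .
\]
Both local instruments discard their half of $\chi$. On $A_1^\circ$, the first has the Kraus operators
\[
K^{(1)}_{\ell,w_1}=\frac1{\sqrt2}\sum_x(-1)^{w_1\ind{(\ell,x)=(2,j)}}\proj{\ell,x},
\]
with outcome $W_1=w_1\in\{0,1\}$. On $A_2^\circ$, the second has the Kraus operators
\[
K^{(2)}_t=\sum_{b}\sqrt{q_{t,b}}\,\ket{t,b}\bra{a(t,b)},\qquad K^{\bot}_a=\sqrt{1-q(a)}\,\ket\bot\bra a .
\]
Its outcome is $W_2=s$ for $K^{(2)}_t$ with a data label $t=(s,r)$, and $W_2=0$ otherwise. The separable instrument $\CalJ$ applies both and outputs $Y=W_1\oplus W_2$.
\end{definition}

The instance is computable from the presentation, $\omega$ and $\theta$. It is rational when $D$ is a perfect square. This can always be arranged without changing $G$, by adding generators together with relators that make them trivial. Sending $W_1$ and $W_2$ achieves $(1,1,0,0)$.

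We next compute the target, with $\ket\varphi=\sum_c\sqrt{P(c)}\ket c_X\ket c\otimes\ket\chi$. The only cells that contain $\star$ are $((0,e),\star)$ and $((1,e),\star)$. Hence $K^{(1)}_{\ell,w_1}\otimes K^{(2)}_t$ annihilates every cell that is not a cell of a test $(\ell,t)$. Likewise, $K^{(1)}_{\ell,w_1}\otimes K_a^\bot$ annihilates all cells but at most one, and all cells if $\ell=2$. Therefore
\begin{equation}\label{Eqn:Target}
\CalT=\frac12\sum_{y}\Big(\sum_{\text{tests }(\ell,t)}\proj{\beta_{\ell,t,y}}+\sum_{c=(a_1,a_2)}P(c)(1-q(a_2))\proj{c,a_1,\bot}\Big)\otimes\proj y,
\end{equation}
where
\begin{equation}\label{Eqn:Beta}
\ket{\beta_{\ell,t,y}}=\sum_b\epsilon^b\sqrt{P(c_b)q_{t,b}}\,\ket{c_b}_X\ket{\ell,x_b}_{B_1}\ket{t,b}_{B_2},\qquad
\epsilon=\begin{cases}1,&\ell\ne2,\\(-1)^{y\oplus s},&\ell=2,\ t=(s,r).\end{cases}
\end{equation}

\subsection{Instrument Simulation via Group Representations: The Optimal Rate}\label{Sec:Rate}
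\begin{theorem}\label{Thm:Main}
Consider the instance of Definition~\ref{Def:Inst}.
\begin{enumerate}
\item If $[\omega]=1$ in $G$, then $R_2^*=\theta p$ and $(2,\theta p,0,0)\in\ScrR$. The bound $R_2\geq\theta p$ holds even if the three parties share an arbitrary additional entangled state that is independent of the source.
\item If $[\omega]\ne1$ in $G$, then $(0,0,1,0)$ is achievable.
\end{enumerate}
\end{theorem}

For example, $G=\mathbb Z^2$ with its two standard generators and $\omega=e$ gives $R_2^*=\theta\sum_{m\ge0}\binom{2m}m^25^{-2m-1}$.

\begin{proof}
We describe the protocols first and then prove the converse.

\step{\underline{The shared state}:} Let $\ket\psi=\sum_{\gamma\in G}\sqrt{\mu(\gamma)}\ket\gamma\ket\gamma\in\ell^2(G)\otimes\ell^2(G)$. The random word satisfies $\mu([u])\ge D^{-|u|-1}$, and $|u|+1$ is geometric with mean $D$. Hence
\[
\sum_\gamma\mu(\gamma)\log^2\mu(\gamma)\le\mathbb E(|u|+1)^2\,\log^2D\le2D^2\log^2D<L.
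\]
By Lemma~\ref{Lem:Convert} in Appendix~\ref{App:Convert}, the Txs can turn $\chi^{\otimes n}$ into $\psi^{\otimes n}$ with vanishing error and no communication. We may therefore assume that each copy of the source comes with an exact copy of $\psi$. These ancillas are discarded in the end, so the complete encoders are instruments between finite-dimensional spaces.

\step{\underline{The encoder instruments}:} Define a unitary representation $\pi$ of $\Gamma$ on $\ell^2(G)$ by
\[
\pi(g)\ket\gamma=\ket{[g]\gamma}\ \ (g\in\CalG),\qquad\pi(f)=2\proj1-I,\qquad
\pi(j)=J=\begin{cases}\pi(f),&[\omega]=1,\\-I,&[\omega]\ne1.\end{cases}
\]
The operator $\pi(f\omega^{-1}f\omega)$ maps $\ket1$ to $\ket1$ if $[\omega]=1$, and to $-\ket1$ otherwise. In both cases,
\begin{equation}\label{Eqn:z}
\pi(z)\ket1=\ket1 .
\end{equation}
On the second factor of $\psi$, define
\[
\tilde\pi(g)\ket\gamma=\sqrt{\frac{\mu([g]^{-1}\gamma)}{\mu(\gamma)}}\,\ket{[g]^{-1}\gamma},\qquad\tilde\pi(f)=\pi(f),\qquad\tilde\pi(j)=J,\qquad E=\frac{\proj1}{\sqrt p}.
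\]
Direct substitution and \eqref{Eqn:Walk} give, for every letter $h$,
\begin{equation}\label{Eqn:Mirror}
(I\otimes\tilde\pi(h))\psi=(\pi(h)\otimes I)\psi,\qquad(I\otimes E)\psi=\ket1\ket1,\qquad
E^\dagger E+\sum_{g\in\CalG}\tilde\pi(g)^\dagger\tilde\pi(g)=D\,I .
\end{equation}
Let $(\hat V_{t,0},\hat V_{t,1})$ be $(I,\tilde\pi(h))$ for $t=(x,h,x')$, be $(E,E)$ for $t=o$, and be $(I,J^s)$ for $t=(s,r)$. By \eqref{Eqn:Mirror}, each $\hat V_{t,b}\psi$ is a unit vector, and
\[
\hat q(a)=\sum_{(t,b):\,a(t,b)=a}q_{t,b}\hat V_{t,b}^\dagger\hat V_{t,b}\le I
\]
for every symbol $a$. Alice$_2$ applies the complete family of Kraus operators
\[
\sum_b\sqrt{q_{t,b}}\,\ket{t,b}\bra{a(t,b)}\otimes\hat V_{t,b},\qquad\ket\bot\bra a\otimes\sqrt{I-\hat q(a)},
\]
indexed by $t$ and by $a$. Alice$_1$ applies the Kraus operators, indexed by $(\ell,w_1)$,
\[
\frac1{\sqrt2}\sum_x\proj{\ell,x}\otimes\pi(x)\quad(\ell\neq2),\qquad K^{(1)}_{2,w_1}\otimes I\quad(\ell=2).
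\]
Finally, Alice$_k$ measures $J$ on her half of the ancilla, obtains $\eta_k\in\{\pm1\}$, and discards it.

\step{\underline{The output on one copy}:} For every test with $\ell\ne2$,
\begin{equation}\label{Eqn:Pass}
(\pi(x_0)\otimes\hat V_{t,0})\psi=(\pi(x_1)\otimes\hat V_{t,1})\psi .
\end{equation}
For product labels this follows from \eqref{Eqn:Mirror} and $\pi(x')=\pi(x)\pi(h)$. For the root label it follows from \eqref{Eqn:z} and \eqref{Eqn:Mirror}, and for data labels from \eqref{Eqn:Mirror} and $J^{s\oplus r}=J^rJ^s$. The common unit vector in \eqref{Eqn:Pass} factors out and leaves the vector \eqref{Eqn:Beta}. A cell $(a_1,a_2)$ yields $\bot$ with probability $1-\bra\psi\hat q(a_2)\ket\psi=1-q(a_2)$, as in \eqref{Eqn:Target}. In all these branches, $w_1$ is a fair coin on which nothing else depends. Any output of the form $w_1\oplus(\text{a function of the other outcomes})$ is therefore a fair independent bit, as \eqref{Eqn:Target} requires.

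In a test with $\ell=2$ and $t=(s,r)$, the two cells carry the ancilla vectors $\psi$ and $(-1)^{w_1}J^s\psi$. Hence $\eta_1=\eta_2$, and after the measurement the cells have the relative phase $(-1)^{w_1}\eta_1^s$. This equals $(-1)^{y\oplus s}$ for the fair bit
\begin{equation}\label{Eqn:Decoder}
y=w_1\oplus s\,\ind{\eta_1=1}.
\end{equation}
So the output is exactly $\CalT$ if Charlie uses \eqref{Eqn:Decoder} in these tests.

\step{\underline{Messages and decoder}:} If $[\omega]\ne1$, then $\eta_1=-1$ always and $y=w_1$. Alice$_1$ reads $w_1^n$ from her key, and Charlie outputs the key. This proves the second claim.

Let $[\omega]=1$ and $R_2>\theta p$. Let $\mathcal S$ be the set of positions where Alice$_2$ obtains a data label and $\eta_2=1$. Its size is binomial with parameters $n$ and $\theta p$. Given a binary $\lfloor nR_2\rfloor\times n$ matrix $\mathsf G$, she sends a vector $\mathsf m$ such that $\hat s=\mathsf{mG}$ agrees with her bits $s_i$ on $\mathcal S$. Such a vector exists if the columns indexed by $\mathcal S$ are independent. For a uniformly random $\mathsf G$, this fails with probability at most $2^{|\mathcal S|-\lfloor nR_2\rfloor}$. So the failure probability vanishes for some fixed sequence of matrices. Alice$_1$ sends $w_1^n$ and $\eta_1^n$, and Charlie outputs $y_i=w_{1,i}\oplus\hat s_i\ind{\eta_{1,i}=1}$. Unless the encoding fails, this is \eqref{Eqn:Decoder} at every position with $\ell=2$, and the coins $w_{1,i}$ mask all other positions. Thus $(2,R_2,0,0)$ is achievable.

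\step{\underline{The converse}:} Let $[\omega]=1$ and take any sequence of protocols with vanishing error. We treat the keys as part of the additional shared state, and we allow Charlie any measurement on his share and the messages.

Let $Q$ denote everything that Alice$_1$ and Charlie hold at the start. Consider the state in which Alice$_2$ has encoded, Alice$_1$ has not, and $X^n$ has been measured in the cell basis. If the $i$th cell is a data cell with label $(s,r)$, put $F_i=1$ and $S_i=s$. Otherwise put $F_i=S_i=0$. Given $F_i=1$, the triple $(s,r,b)$ is uniform. The table shows that Alice$_1$'s symbol is then independent of $s$, because $r$ masks it. So, given $F^n$, the bits $S_i$ are independent of each other and jointly independent of $Q$. Since $M_2$ is classical,
\begin{equation}\label{Eqn:Chain}
\begin{aligned}
nR_2&\ge I(S^n:M_2|QF^n)=I(S^n:QM_2|F^n)\\
&\ge\sum_iI(S_i:QM_2|F^n)\ge\theta\sum_iI(S_i:QM_2|F_i=1).
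\end{aligned}
\end{equation}
The last step uses the independence of $(S_i,F_i)$ from the other $F_{i'}$. For each protocol, fix a position $i$ that minimizes the last summand. It suffices to show that this summand is at least $p-o(1)$, which we do in three steps.

\step{(i) From coherences to operator equations.} The initial state is $\sum_c\sqrt{P(c)}\ket c_X\ket c_{A_1^\circ A_2^\circ}\otimes\Psi$, where the first factor belongs to position $i$. The unit vector $\Psi\in\CalH_1\otimes\CalH_2\otimes\CalH_3\otimes\CalH_4$ describes all other systems of Alice$_1$, Alice$_2$, Charlie and a purifying spectator, in that order. Dilate the encoders to isometries
\[
\mathsf U:A_1^\circ\CalH_1\to B_1M_1E_1,\qquad\mathsf V:A_2^\circ\CalH_2\to B_2M_2E_2 .
\]
Here $B_k$ is the $i$th output, and $E_k$ contains the other outputs and the environment. Set
\[
U_{\ell,x}=\bra{\ell,x}\mathsf U\ket{\ell,x},\qquad V_{t,b}=q_{t,b}^{-1/2}\bra{t,b}\mathsf V\ket{a(t,b)},\qquad T_{\ell,x}=U_{\ell,e}^\dagger U_{\ell,x}.
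\]
Then $\|U_{\ell,x}\|\le1$, $\|V_{t,b}\|\le q_{t,b}^{-1/2}$, and $T_{\ell,x}$ is a contraction on $\CalH_1$. Let $\{\Lambda_0,\Lambda_1\}$ be the POVM on $M_1M_2\CalH_3$ that gives Charlie's $i$th output, and put $\Lambda=\Lambda_0-\Lambda_1$.

We write $\xi\approx\xi'$ if $\|\xi-\xi'\|\to0$ along the sequence of protocols. Operators of different Txs commute. A relation $O\Psi\approx O'\Psi$ between operators of one Tx therefore implies $OZ\Psi\approx O'Z\Psi$ for any uniformly bounded operator $Z$ of the other. We use this without further comment.

Given a cell, the target reproduces Alice$_1$'s symbol with certainty. It also maps $a(t,b)$ to $(t,b)$ with certainty when $q_{t,b}=1$. Every cell has a fixed positive probability, so $\|U_{\ell,x}\Psi\|\to1$, and $\|V_{t,b}\Psi\|\to1$ when $q_{t,b}=1$. Lemma~\ref{Lem:Contr}(a) gives
\begin{equation}\label{Eqn:Iso}
U_{\ell,x}^\dagger U_{\ell,x}\Psi\approx\Psi,\qquad V_{t,b}^\dagger V_{t,b}\Psi\approx\Psi\quad\text{if }q_{t,b}=1 .
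\end{equation}
Now fix a test and put $v_b=U_{\ell,x_b}V_{t,b}\Psi$. In the simulated state of position $i$, the matrix entry with row $(c_b,(\ell,x_b),(t,b),y)$ and column $(c_{b'},(\ell,x_{b'}),(t,b'),y)$ is
\[
\sqrt{P(c_b)P(c_{b'})q_{t,b}q_{t,b'}}\ \langle v_{b'},\Lambda_yv_b\rangle .
\]
Comparison with \eqref{Eqn:Target} shows that $\langle v_{b'},\Lambda_yv_b\rangle\to\epsilon^{b+b'}/2$. Hence $\|v_b\|\to1$. Moreover, $\langle v_1,v_0\rangle\to1$ if $\ell\ne2$, and $\langle v_1,\Lambda v_0\rangle\to(-1)^s$ if $\ell=2$. It follows that $v_0\approx v_1$ in the first case and $\Lambda v_0\approx(-1)^sv_1$ in the second. Applying $U_{\ell,e}^\dagger$ and $U_{2,j}^\dagger$ respectively, we get
\begin{align}
T_{\ell,x_0}V_{t,0}\Psi&\approx T_{\ell,x_1}V_{t,1}\Psi&&\text{for every test with }\ell\ne2,\label{Eqn:Test}\\
O\,V_{t,0}\Psi&\approx(-1)^sV_{t,1}\Psi&&\text{for }t=(s,r).\label{Eqn:Data}
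\end{align}
Here $O=U_{2,j}^\dagger\Lambda U_{2,e}$ is a contraction on $\CalH_1M_2\CalH_3$.

For a word $u=h_1\cdots h_k$, put $T_u=T_{0,h_1}\cdots T_{0,h_k}$, with $T_e=I$. Lemma~\ref{Lem:Slide} in Appendix~\ref{App:Slide} derives the following from \eqref{Eqn:Iso} and \eqref{Eqn:Test}:
\begin{align}
V_{t,1}\Psi&\approx T_hV_{t,0}\Psi&&\text{for }t=(x,h,x'),\label{Eqn:S1}\\
T_{1,x}\Psi&\approx T_x\Psi&&\text{for }|x|\le N,\label{Eqn:S2}\\
T_u\Psi&\approx T_{u'}\Psi&&\text{for fixed words }u,u'\text{ that are equal in }\Gamma,\label{Eqn:S3}\\
T_j\Psi&\approx\Sigma\Psi&&\text{with }\Sigma=2\Pi-I\text{ for some projector }\Pi\text{ on }\CalH_1.\label{Eqn:S4}
\end{align}
Put $\alpha=\|\Pi\Psi\|^2$.

\step{(ii) The random walk: $\alpha\ge p-o(1)$.} Let $\Psi_0=V_{o,1}\Psi$. The test $(0,o)$ and \eqref{Eqn:Iso} give $\|\Psi_0\|\to1$ and $V_{o,0}\Psi\approx\Psi_0$. The test $(1,o)$ and \eqref{Eqn:S2} then give $T_z\Psi_0\approx\Psi_0$. By \eqref{Eqn:S3},
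\begin{equation}\label{Eqn:Used}
T_z\Psi\approx T_j\Psi,\qquad T_u\Psi\approx\Psi\quad\text{for each word $u$ over $\CalG$ with }[u]=1 .
\end{equation}
The first relation and \eqref{Eqn:S4} yield $\Sigma\Psi_0\approx\Psi_0$, that is, $\Pi\Psi_0\approx\Psi_0$. The second then yields
\begin{equation}\label{Eqn:Return}
\|\Pi T_u\Psi_0\|\to1\quad\text{if }[u]=1 .
\end{equation}
Now we use the symbol $\star$. Since $\mathsf V\ket\star$ is an isometry,
\[
V_{o,1}^\dagger V_{o,1}+\sum_{g\in\CalG}V_{t_g,1}^\dagger V_{t_g,1}\le D\,I .
\]
Take the expectation in the vector $\Pi T_u\Psi$, and use \eqref{Eqn:S1} and \eqref{Eqn:Iso}. For each fixed word $u$ over $\CalG$, this gives
\[
\|\Pi T_u\Psi\|^2\ge\frac1D\|\Pi T_u\Psi_0\|^2+\frac1D\sum_{g\in\CalG}\|\Pi T_{ug}\Psi\|^2-o(1).
\]
Start from $u=e$, iterate to a fixed depth $k$, and drop the nonnegative remainder:
\[
\alpha\ge\sum_{|u|\le k}D^{-|u|-1}\|\Pi T_u\Psi_0\|^2-o(1).
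\]
Take the lower limit along the protocols, use \eqref{Eqn:Return}, and then let $k\to\infty$. By \eqref{Eqn:p}, $\liminf\alpha\ge p$.

\step{(iii) On the range of $\Pi$, the message reveals $s$.} Let $t=(s,r)$. The test $(1,t)$, together with \eqref{Eqn:S2} and \eqref{Eqn:S4}, gives $\Sigma^{s\oplus r}V_{t,0}\Psi\approx\Sigma^rV_{t,1}\Psi$. Thus $V_{t,1}\Psi\approx\Sigma^sV_{t,0}\Psi$. With \eqref{Eqn:Data}, we obtain
\begin{equation}\label{Eqn:Sign}
\Pi V_{t,1}\Psi\approx\Pi V_{t,0}\Psi,\qquad O\,V_{t,0}\Psi\approx(-\Sigma)^sV_{t,0}\Psi .
\end{equation}
For any $r,r'$, put $\xi=V_{(0,r),0}\Psi$ and $\xi'=V_{(1,r'),0}\Psi$. Then $O\xi\approx\xi$, so $O^\dagger\xi\approx\xi$ by Lemma~\ref{Lem:Contr}(b). Every contraction $Z$ on $E_2\CalH_4$ commutes with $O$ and $\Pi$. Hence, uniformly in $Z$,
\[
\langle\xi,Z\xi'\rangle=\langle\xi,ZO\xi'\rangle+o(1)=-\langle\xi,Z\Sigma\xi'\rangle+o(1).
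\]
Since $I+\Sigma=2\Pi$, this says that $\sup_Z|\langle\Pi\xi,Z\Pi\xi'\rangle|\to0$. Introduce a four-dimensional register and set
\[
\zeta_s=\frac12\sum_{r,b}\Pi V_{(s,r),b}\Psi\otimes\ket{r,b},\qquad s=0,1 .
\]
A contraction on $E_2\CalH_4\otimes\mathbb C^4$ has sixteen blocks, each of them a contraction. By the first relation in \eqref{Eqn:Sign}, $|\langle\zeta_0,Z\zeta_1\rangle|\to0$ uniformly over such contractions $Z$. Lemma~\ref{Lem:Disc} provides projectors $\Pi_0,\Pi_1$ on $\CalH_1M_2\CalH_3$ with $\Pi_0+\Pi_1=\Pi$ and $\|\Pi_{1-s}\zeta_s\|\to0$.

For a data label, $\mathsf V(\ket{t,b}\otimes\Psi)\approx\ket{t,b}\otimes V_{t,b}\Psi$. So, given $F_i=1$ and $S_i=s$, the measurement $\{\Pi_0,\Pi_1,I-\Pi\}$ on $QM_2$ returns $1-s$ with probability $\|\Pi_{1-s}\zeta_s\|^2+o(1)=o(1)$. It returns its third outcome with probability $1-\alpha$. Up to $o(1)$, this is an erasure channel with a uniform input bit. Therefore
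\[
I(S_i:QM_2|F_i=1)\ge\alpha-o(1)\ge p-o(1),
\]
and \eqref{Eqn:Chain} gives $R_2\ge\theta p$.
\end{proof}

\subsection{Multi-Letter Inner Bounds: Consequences}\label{Sec:Cons}
The facts from group theory used here are stated in Proposition~\ref{Prop:Groups} of Appendix~\ref{App:Useful}.

\begin{theorem}[No multi-letter formula]\label{Thm:NoFormula}
There is a rational instance, with a separable instrument, a binary outcome and no QSI, such that every enumerable set $\ScrA\subseteq\ScrR$ satisfies $\inf_{\ScrA}R_2>R_2^*$. In particular, $\ScrR$ is not enumerable and is not given by any formula of the form \eqref{Eqn:Multi}.
\end{theorem}
\begin{proof}
Take a presentation with unsolvable word problem and square $D$, and take $\omega=e$ and $\theta=1/2$. Then $R_2^*=p/2$. If an enumerable $\ScrA\subseteq\ScrR$ had $\inf_{\ScrA}R_2=R_2^*$, we could enumerate rational upper bounds on $p$ with infimum $p$.

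Given a word $u$, enumerate these bounds and the trivial words in parallel. Stop when the partial sum in \eqref{Eqn:p} is at distance less than $D^{-|u|-1}$ from an upper bound. This must happen. The trivial words not yet listed then have total weight less than that of $u$, so $[u]=1$ if and only if $u$ has been listed. This solves the word problem, a contradiction. The last claim follows from Proposition~\ref{Prop:Enum}.
\end{proof}

Across instances, the loss can be almost as large as the trivial rate $R_2=1$.

\begin{theorem}\label{Thm:Gap}
Fix a rational $\theta\in(0,1)$. From a Turing machine one can compute a rational instance, with a separable binary-outcome instrument and no QSI, such that $(0,0,1,0)$ is achievable if the machine never halts, and $R_2^*=\theta$ if it halts. Consequently, for any algorithm that takes such an instance and lists rational points of its region, there is an instance that needs no communication but on which every listed point has $R_2\ge\theta$.
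\end{theorem}
\begin{proof}
Parts (a) and (b) of Proposition~\ref{Prop:Groups} give a presentation of a group $G$ and a word $\omega$. If the machine halts, $G$ is trivial and so $p=1$. Otherwise $[\omega]\ne1$. Make $D$ a square and apply Theorem~\ref{Thm:Main}. If the last claim failed, the algorithm would list a point with $R_2<\theta$ exactly for the machines that never halt. But these do not form a recursively enumerable set.
\end{proof}

\begin{theorem}[An explicit instance]\label{Thm:Higman}
Let $G=\langle g_1,g_2,g_3,g_4\mid g_k^{-1}g_{k+1}g_k=g_{k+1}^2,\ k\in\mathbb Z_4\rangle$ be Higman's group, and let $\omega=g_1$. In the instance of Definition~\ref{Def:Inst}, $(0,0,1,0)$ is achievable. Yet for every $m$, every $m$-letter test channel satisfies
\begin{equation}\label{Eqn:Higman}
I(W_2:X^mA_1^m)-I(W_1:W_2)\ \ge\ I(W_2:X^m|A_1^m)\ \ge\ m\theta .
\end{equation}
Terms that involve $A_1^m$ are evaluated before Alice$_1$'s instrument acts.
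\end{theorem}
\begin{proof}
Since $[g_1]\ne1$, the first claim is Theorem~\ref{Thm:Main}. The first inequality is the data processing inequality $I(W_1:W_2)\le I(A_1^m:W_2)$.

For the second, regard the test channel as a protocol with zero error, with $M_k=W_k$ and $Q=A_1^m$. The converse above does not require the block length to grow, so we may apply it to a constant sequence. Every $\approx$ then becomes an equality. Step (i) makes no assumption on $\omega$. By \eqref{Eqn:S3}, the operators $T_h$ define a representation of $\Gamma$ on the span of the vectors $T_u\Psi$. This span is finite-dimensional, so $G$ acts trivially on it by Proposition~\ref{Prop:Groups}(c). Thus $T_z\Psi=T_j\Psi$, and $T_u\Psi=\Psi$ for \emph{every} word $u$ over $\CalG$. The hypotheses $[\omega]=1$ and $[u]=1$ entered the converse only through \eqref{Eqn:Used}. Step (ii) therefore gives $\alpha\ge\sum_uD^{-|u|-1}=1$. By data processing, step (iii) and \eqref{Eqn:Chain},
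\[
I(W_2:X^m|A_1^m)\ge I(S^m:W_2|A_1^mF^m)\ge m\theta .\qedhere
\]
\end{proof}

Without QSI, the asymptotic IID bound of \cite{BP} requires $mR_2$ to be at least the left side of \eqref{Eqn:Higman}, and so does binning in the manner of \cite{AHP}. The coset bound \cite[Theorem~2]{BP} requires $mR_2>I(W_2:X^mA_1^m)-H(W_2)+H(W_1+W_2)$, with the sum taken in a finite field. This is no smaller, because $H(W_1+W_2)\ge H(W_2|W_1)$. On this instance, all their regularizations have $R_2\ge\theta$.

The restriction to separable instruments is usually justified by the Txs being unable to interact. Definition~\ref{Def:Protocol} makes sense without it, and exact decompositions turn out not to determine what can be simulated.

\begin{corollary}
If non-separable instruments are admitted, the rational instances with $\ScrR\ne\emptyset$ do not form a recursively enumerable set. There is also an instance in which $(0,0,0,0)$ is achievable although no $m$-letter test channel exists for any $m$.
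\end{corollary}
\begin{proof}
In Definition~\ref{Def:Inst}, regard $Y$ as part of Alice$_1$'s output, so that Charlie's outcome is trivial. If $[\omega]\ne1$, our protocol works with Alice$_1$ drawing $y=w_1$ herself. Conversely, any protocol for the modified instance gives one for the original instance with $R_2=0$, since Alice$_1$ can send $Y^n$. So the modified region is nonempty if and only if $[\omega]\ne1$, and the reduction in Theorem~\ref{Thm:Gap} proves the first claim. For Higman's group, a test channel for the modified instance would give one for the original instance with constant $W_2$. This contradicts \eqref{Eqn:Higman}.
\end{proof}

\begin{remark}[Classical outputs suffice]
The outputs kept by the Txs can be made classical without changing $\ScrR$, by a standard use of teleportation (compare \cite{Bus}). Add to the source maximally mixed systems $A_k'\cong B_k$, purified by references $X_k'$. Follow $\CalJ$ by Bell measurements on $B_kA_k'$, whose outcomes stay with the Txs. A protocol for the old instance gives one for the new by appending these measurements. Conversely, Alice$_k$ can prepare $X_k'A_k'$ herself, run a protocol for the new instance, and apply the teleportation correction to $X_k'$. Neither step changes the rates or increases the error.
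\end{remark}

\begin{remark}[Scope]
The converse relies on coherences that Charlie cannot repair, because they concern only the reference and the Txs' outputs. It therefore says nothing about POVMs with no outputs at the Txs. The construction also uses a state that is not of full rank. Finally, Theorem~\ref{Thm:NoFormula} concerns unions of inner bounds. It does not exclude expressions that allow test channels an error $\delta$ and let $\delta\to0$ \emph{after} the regularization, much as Definition~\ref{Def:Protocol} itself does.
\end{remark}

\appendices
\section{Useful Results}\label{App:Useful}
\subsection{Some Lemmas}
\begin{lemma}\label{Lem:Contr}
Let $T$ be a contraction and $\xi$ a vector.
\begin{enumerate}
\item[(a)] $\|\xi-T^\dagger T\xi\|^2\le\|\xi\|^2-\|T\xi\|^2$.
\item[(b)] If $T$ maps a space to itself, then $\|T^\dagger\xi-\xi\|^2\le2\|\xi\|\,\|T\xi-\xi\|$.
\item[(c)] If $T$ is Hermitian and $\Pi$ is its spectral projector for $[0,1]$, then $\|(2\Pi-I)\xi-T\xi\|^2\le\|\xi\|^2-\|T\xi\|^2$.
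\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $(I-T^\dagger T)^2\le I-T^\dagger T$. In (b), the left side is at most $2\,\mathrm{Re}\langle\xi,\xi-T\xi\rangle$. For (c), use $(1-|\lambda|)^2\le1-\lambda^2$ on $[-1,1]$.
\end{proof}

\begin{lemma}\label{Lem:Disc}
Let $\Pi$ be a projector on $\CalH$, and let $\zeta_0,\zeta_1\in\Pi\CalH\otimes\CalH'$ satisfy $|\langle\zeta_0,Z\zeta_1\rangle|\le\delta$ for all unitaries $Z$ on $\CalH'$. Then there are projectors on $\CalH$ with $\Pi_0+\Pi_1=\Pi$ and $\|\Pi_1\zeta_0\|^2+\|\Pi_0\zeta_1\|^2\le\delta$.
\end{lemma}
\begin{proof}
Let $\sigma_s=\Tr_{\CalH'}\proj{\zeta_s}$, and let $\Pi_0$ project onto the support of the positive part of $\sigma_0-\sigma_1$. The sum in question equals $\frac12(\Tr\sigma_0+\Tr\sigma_1-\|\sigma_0-\sigma_1\|_1)$. By the Powers--St{\o}rmer inequality $\|\sqrt{\sigma_0}-\sqrt{\sigma_1}\|_2^2\le\|\sigma_0-\sigma_1\|_1$ \cite{PS}, it is at most $\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}\le\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$. By Uhlmann's theorem \cite{Wilde}, this last quantity is $\max_Z|\langle\zeta_0,Z\zeta_1\rangle|$.
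\end{proof}

\subsection{Finitely Presented Groups}
\begin{proposition}\label{Prop:Groups}\leavevmode
\begin{enumerate}
\item[(a)] (Novikov, Boone; see \cite{Mil,Rot}.) There are a finitely presented group $G_0$ and an algorithm that maps a Turing machine to a word $\omega$, such that $[\omega]=1$ in $G_0$ if and only if the machine halts on the empty input.
\item[(b)] (Adian, Rabin; see \cite[Sec.~3]{Mil}.) From a word $\omega$ in the generators of $G_0$ one can compute a finite presentation, on these and further generators, of a group $G$ with the following property. If $[\omega]=1$ in $G_0$, then $G$ is trivial. Otherwise, the inclusion of generators embeds $G_0$ in $G$.
\item[(c)] In Higman's group, $[g_1]\ne1$, and there is no nontrivial finite quotient \cite{Hig}. Finitely generated linear groups are residually finite \cite{Mal}. Hence every finite-dimensional linear representation of Higman's group is trivial.
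\end{enumerate}
\end{proposition}

\subsection{A Local Limit Theorem}
Let $\phi_v$ denote the centered Gaussian density of variance $v$.
\begin{proposition}[Stone \cite{Sto}]\label{Prop:Stone}
Let $Z_1,Z_2,\dots$ be IID with mean $h$ and finite variance $v$, and not supported on any arithmetic progression. For each fixed $\delta>0$, uniformly in $x\in\mathbb R$,
\[
\Pr\{Z_1+\dots+Z_m\in[x,x+\delta)\}=\delta\,\phi_{mv}(x-mh)+o(m^{-1/2}).
\]
\end{proposition}

\section{Operator Sliding for Theorem~\ref{Thm:Main}}\label{App:Slide}
We keep the notation of the converse. The tests constrain operators only on the vector $\Psi$. To use a relator inside a longer word, we first move the letters on its right over to Alice$_2$.

\begin{lemma}\label{Lem:Slide}
Relations \eqref{Eqn:Iso} and \eqref{Eqn:Test} imply \eqref{Eqn:S1}--\eqref{Eqn:S4}.
\end{lemma}
\begin{proof}
By \eqref{Eqn:Iso}, $T_{\ell,e}\Psi\approx\Psi$. For $t=(x,h,x')$, relation \eqref{Eqn:Test} with $\ell=0$ is therefore \eqref{Eqn:S1}.

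Take $t=t_h$ in \eqref{Eqn:S1} and apply $V_{t_h,0}^\dagger$. This gives $T_h\Psi\approx\tilde T_h\Psi$, where $\tilde T_h=V_{t_h,0}^\dagger V_{t_h,1}$ acts on $\CalH_2$ and has norm at most $\sqrt D$. For a fixed word $u=h_1\cdots h_k$, moving one letter at a time gives
\begin{equation}\label{Eqn:Move}
T_u\Psi\approx\tilde T_u\Psi,\qquad\tilde T_u=\tilde T_{h_k}\cdots\tilde T_{h_1},\qquad\|\tilde T_u\|\le D^{k/2}.
\end{equation}

Next, substitute \eqref{Eqn:S1} into \eqref{Eqn:Test} with $\ell=1$ and $t=(x,h,x')$, and apply $V_{t,0}^\dagger$. We obtain
\begin{equation}\label{Eqn:Mult}
T_{1,x'}\Psi\approx T_{1,x}T_h\Psi\approx\tilde T_hT_{1,x}\Psi .
\end{equation}
If $T_{1,x}\Psi\approx T_x\Psi$, the right side is $\approx\tilde T_hT_x\Psi\approx T_{xh}\Psi$. With $x'=xh$, this proves \eqref{Eqn:S2} by induction on the length. With $x'=e$, it then gives $T_\varrho\Psi\approx\Psi$ for every relator $\varrho=xh$. By \eqref{Eqn:Move}, for fixed words $u$ and $u'$,
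\[
T_uT_\varrho T_{u'}\Psi\approx\tilde T_{u'}T_uT_\varrho\Psi\approx\tilde T_{u'}T_u\Psi\approx T_uT_{u'}\Psi .
\]
Two words that are equal in $\Gamma$ are connected by finitely many such steps, and the steps do not depend on the protocol. This proves \eqref{Eqn:S3}.

Finally, $T_j^2\Psi\approx\Psi$ forces $\|T_j\Psi\|\to1$. So $T_j^\dagger T_j\Psi\approx\Psi$ by Lemma~\ref{Lem:Contr}(a), and
\[
T_j^\dagger\Psi\approx T_j^\dagger T_j^2\Psi\approx\tilde T_jT_j^\dagger T_j\Psi\approx\tilde T_j\Psi\approx T_j\Psi .
\]
The Hermitian contraction $T=(T_j+T_j^\dagger)/2$ thus satisfies $T\Psi\approx T_j\Psi$ and $\|T\Psi\|\to1$. Lemma~\ref{Lem:Contr}(c) gives \eqref{Eqn:S4}.
\end{proof}

\section{Entanglement Conversion Lemma}\label{App:Convert}
For targets of finite Schmidt rank, the following lemma is contained in \cite[Theorem~1]{APS}. We need countable rank, and we prove it by the same local limit method.

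\begin{lemma}\label{Lem:Convert}
Let $L$ be a positive integer, and let $\mu$ be a distribution on a countable set with $\sum_\gamma\mu(\gamma)\log^2\mu(\gamma)<L$. Put $\ket\psi=\sum_\gamma\sqrt{\mu(\gamma)}\ket\gamma\ket\gamma$. Then local channels can map $(\chi_0\otimes\Phi)^{\otimes nL}$ to a state whose trace distance from $\psi^{\otimes n}$ vanishes as $n\to\infty$.
\end{lemma}
\begin{proof}
The \emph{surprisal} of a bipartite pure state is $-\log\lambda_k$, where the index $k$ is drawn according to the Schmidt probabilities $\lambda_k$. Under tensor products, surprisals add as independent variables. Let $(h,v)$ and $(h_0,v_0)$ be the mean and variance of the surprisals of $\psi$ and $\chi_0$. By hypothesis, $h<L$ and $v<L$. The Schmidt probabilities of $\chi_0$ are $(4,9,36)/49$, which gives $v_0>1$. Its surprisal values have the incommensurable differences $2$ and $2\log3$, so Proposition~\ref{Prop:Stone} applies to it. Set
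\[
m=\lfloor n(L-v/v_0)\rfloor,\qquad m'=\lfloor nL(h_0+1)-nh-mh_0\rfloor .
\]
Then $m$ grows linearly in $n$, and $m'\ge0$. Let $Z$ and $Z'$ be the surprisals of
\[
\Xi=(\chi_0\otimes\Phi)^{\otimes nL}\qquad\text{and}\qquad\Xi'=\psi^{\otimes n}\otimes\chi_0^{\otimes m}\otimes\Phi^{\otimes m'} .
\]
Their means agree up to $O(1)$, and both variances are $nLv_0+O(1)$.

Fix $\delta>0$ and let $Z_\psi$ be the surprisal of $\psi^{\otimes n}$. Conditioning on $Z_\psi$ and using Proposition~\ref{Prop:Stone}, we have, uniformly in $x$,
\begin{align*}
\Pr\{Z'\in[x,x+\delta)\}&=\delta\,\mathbb E\,\phi_{mv_0}(x-m'-mh_0-Z_\psi)+o(n^{-1/2})\\
&=\delta\,\phi_{mv_0+nv}(x-\mathbb EZ')+o(n^{-1/2}).
\end{align*}
The second line is the central limit theorem for $(Z_\psi-nh)/\sqrt n$. It holds uniformly because the functions $\tau\mapsto\sqrt n\,\phi_{mv_0}(y-\sqrt n\,\tau)$ are bounded and Lipschitz uniformly in $y$ and in large $n$. Proposition~\ref{Prop:Stone} gives the same estimate for $Z$. So the probabilities $P_k$ and $P_k'$ that $Z$ and $Z'$ fall in $[k\delta,(k+1)\delta)$ differ by $o(n^{-1/2})$, uniformly in $k$. By Chebyshev's inequality, $O(\sqrt n)$ intervals carry all but an arbitrarily small part of both laws. Hence $\sum_k\min(P_k,P_k')\to1$.

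The Schmidt probabilities belonging to the $k$th interval lie in $(2^{-(k+1)\delta},2^{-k\delta}]$. Both states therefore have at least $2^{k\delta}\min(P_k,P_k')$ of them. Pair as many as possible within each interval. Let local isometries map each paired Schmidt vector of $\Xi$ to its partner in $\Xi'$, and the unpaired ones into extra dimensions of the factors that will be discarded. The overlap with $\Xi'$ is then at least
\[
\sum_k2^{k\delta}\min(P_k,P_k')\,2^{-(k+1)\delta}=2^{-\delta}(1-o(1)).
\]
Let $\delta\to0$ sufficiently slowly, and discard everything except the factor $\psi^{\otimes n}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Win} A. Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol. 244, 2004.
\bibitem{BP} I. Bernard and A. Padakandla, ``Distributed instrument simulation with quantum side information in the one-shot regime,'' arXiv:2109.12586.
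\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys. A}, vol. 45, 2012.
\bibitem{AHP} T. A. Atif, M. Heidari, and S. S. Pradhan, ``Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{AP} T. A. Atif and S. S. Pradhan, ``Distributed quantum faithful simulation and function computation using algebraic structured measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\bibitem{BP2} I. Bernard and A. Padakandla, ``Efficient one-shot simulation of network instruments and multi-party purity distillation,'' arXiv:2611.09641.
\bibitem{Xiao} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
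\bibitem{Wyd} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``MIP$^*$=RE,'' arXiv:2001.04383.
\bibitem{Slo} W. Slofstra, ``Tsirelson's problem and an embedding theorem for groups arising from non-local games,'' \emph{J. Amer. Math. Soc.}, vol. 33, 2020.
\bibitem{CLS} R. Cleve, L. Liu, and W. Slofstra, ``Perfect commuting-operator strategies for linear system games,'' \emph{J. Math. Phys.}, vol. 58, 2017.
\bibitem{HP} S. J. Harris and V. I. Paulsen, ``Unitary correlation sets,'' \emph{Integral Equations Operator Theory}, vol. 89, 2017.
\bibitem{CS} A. Coladangelo and J. Stark, ``An inherently infinite-dimensional quantum correlation,'' \emph{Nat. Commun.}, vol. 11, 2020.
\bibitem{DM} S. Douglas and N. Mghirbi, ``A trace costs one quantifier: The exact complexity of perfect play in nonlocal games,'' arXiv:2611.10481.
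\bibitem{APS} J. Ao, A. Philip, and A. Streltsov, ``Entanglement entropy is not all you need: Asymptotic conversion without communication,'' arXiv:2612.36987.
\bibitem{IKH} K. Ito, W. Kumagai, and M. Hayashi, ``Asymptotic compatibility between LOCC conversion and recovery,'' arXiv:1504.02967.
\bibitem{MY} E. Martinian and J. S. Yedidia, ``Iterative quantization using codes on graphs,'' in \emph{Proc. Allerton Conf.}, 2003.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge Univ. Press, 2017.
\bibitem{Bus} F. Buscemi, ``All entangled quantum states are nonlocal,'' \emph{Phys. Rev. Lett.}, vol. 108, 2012.
\bibitem{PS} R. T. Powers and E. St{\o}rmer, ``Free states of the canonical anticommutation relations,'' \emph{Commun. Math. Phys.}, vol. 16, 1970.
\bibitem{Mil} C. F. Miller III, ``Decision problems for groups: Survey and reflections,'' in \emph{Algorithms and Classification in Combinatorial Group Theory}. Springer, 1992.
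\bibitem{Rot} J. J. Rotman, \emph{An Introduction to the Theory of Groups}, 4th ed. Springer, 1995, ch. 12.
\bibitem{Hig} G. Higman, ``A finitely generated infinite simple group,'' \emph{J. London Math. Soc.}, vol. 26, 1951.
\bibitem{Mal} A. I. Malcev, ``On isomorphic matrix representations of infinite groups,'' \emph{Mat. Sbornik}, vol. 8, 1940.
\bibitem{Sto} C. Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}
\end{document}
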